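# A MULTIPLIER RULE FOR ADAPTED CONSTRAINTS DIFFERENTIABLE AT ONE POINT, WITH APPLICATION TO DISCRETE STOCHASTIC CONTROL

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

The main theorem of Varaiya [1] offers two sets of hypotheses. A constraint with finite-dimensional range need only be continuous, and differentiable at the solution, and the admissible set need only be approximated by a convex cone; see also Neustadt [2], Halkin [3], and [4, 5]. If the range is infinite-dimensional, the constraint must be continuously differentiable and the cone must lie locally in the set. Later work [6–9] relaxes the second set of hypotheses, but retains Lipschitz estimates, or continuity of derivatives or variations, near the solution. In stochastic programming, where almost sure constraints make the range infinite-dimensional, the data are likewise taken to be convex [10], Lipschitzian [11], or smooth [12].

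Here the first set of hypotheses is carried over to a class of infinite-dimensional constraints. The unknown is a bounded process, adapted to an arbitrary filtration in discrete time, with finite or infinite horizon. At each time we constrain finitely many conditional expectations of continuous functions of the process; equalities are allowed. Theorem 3.1 yields multipliers from approximations made at the solution alone. These must be uniform in time and in the sample point, and the linearized constraint must be onto up to finitely many dimensions. The one-stage case is the finite-dimensional half of Varaiya's theorem. Theorem 3.2 shows that the result fails for every other countable, partially ordered time set. To our knowledge both theorems are new, as is the coincidence theorem of the Appendix, which takes the place of Brouwer's theorem.

## 2. NOTATIONS, DEFINITIONS, AND A PRELIMINARY RESULT

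The time set $I$ is a finite or countable partially ordered set with least element $0$. It is *standard* if it is order isomorphic to $\{0,\dots,N\}$ or to $\{0,1,2,\dots\}$. On an arbitrary probability space $(\Omega,\mathcal F,P)$ we are given σ-fields $\mathcal F_t\subset\mathcal F$, increasing with $t\in I$, with $\mathcal F_0$ trivial. We write $E_t=E[\,\cdot\,|\mathcal F_t]$ and usually omit $\omega$. Relations between random variables hold almost surely, and inequalities between vectors hold componentwise.

Let $X_0$ be a real Banach space, and let $n_t,m_t\ge0$ be integers. The space $X$ consists of the families $x=(x_t)$ with $x_0\in X_0$ and $x_t\in L^\infty(\mathcal F_t;R^{n_t})$ for $t\ne0$, such that
$$\|x\|=\sup_t\operatorname{ess\,sup}|x_t|<\infty .$$
The space $Y$ is defined in the same way, with $y_t\in L^\infty(\mathcal F_t;R^{m_t})$ for all $t$. The closed unit balls of $X_0$, $R^{n_t}$ and $Y$ are $B_0$, $B_t$ and $B_Y$.

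Products carry the product topology, and cones contain $0$. An *integrand* on a metrizable space $V$ is a function from $\Omega\times V$ to a Euclidean space which is measurable in $\omega$, continuous on $V$, and bounded by an integrable function of $\omega$. Nonempty closed sets $C_t(\omega)$ are *adapted* if $\operatorname{dist}(a,C_t)$ is $\mathcal F_t$-measurable for each $a$.

**Def. 2.1.a.** A mapping $f$ of $X$ into a Banach space is *differentiable* at $\underline x$ if there is a continuous linear map $f'(\underline x)$ such that
$$\frac{f(\underline x+\varepsilon_nw^n)-f(\underline x)}{\varepsilon_n}-f'(\underline x)w^n\to0 \tag{2.1}$$
whenever $\varepsilon_n\to0+$ and $w^n$ converges in $X$.

**b.** It is *differentiable uniformly in the later stages* if (2.1) holds whenever $\varepsilon_n\to0+$, $w^n$ is bounded, and $w^n_0$ converges in $X_0$.

**Def. 2.2.** A mapping $g:X\to Y$ is *of conditional type* near $\underline x$ if there are $\rho>0$ and integrands $\gamma_t$ on $\prod_s\rho B_s$ such that
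$$g_t(\underline x+w)=E_t\,\gamma_t(\omega,w(\omega))\qquad(t\in I,\ \|w\|\le\rho). \tag{2.2}$$

**Remark 2.1.** Fréchet differentiability at the single point $\underline x$ implies Def. 2.1.b. The form (2.2) covers constraints in the mean ($t=0$), almost sure constraints ($\gamma_t$ depends only on the past and present), and constraints on expected future values.

**Def. 2.3.** The *local cone* $LC(A,\underline x)$ of $A\subset X$ is the set of limits of $(x^n-\underline x)/\varepsilon_n$, where $x^n\in A$ and $\varepsilon_n\to0+$.

**Def. 2.4.** Let $K_0\subset X_0$ be a convex cone, let $K_t(\omega)\subset R^{n_t}$, $t\neq0$, be adapted closed convex cones, and put $K=\{k\in X\mid k_t\in K_t\ \forall t\}$. We say that $K$ is *in the local approximation of $A$ at $\underline x$* if the following holds for every polytope $\Sigma\subset K_0$, all $M,\delta>0$, and all sufficiently small $\varepsilon>0$. There are functions $\eta_t$ on $\Omega\times\Sigma\times\prod_{0<s\le t}MB_s$, $\mathcal F_t$-measurable in $\omega$ and continuous in the other variables, such that $|\eta_t|\le\delta$ and
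$$\underline x+\varepsilon\,(k+\eta(k))\in A$$
for each $k\in K$ with $k_0\in\Sigma$ and $|k_t|\le M$ $(t\ne0)$. Here $\eta(k)_t=\eta_t(\omega,(k_s(\omega))_{s\le t})$.

For $I=\{0\}$, both parts of Def. 2.1 reduce to Def. 2.1.a of [1], and Def. 2.4 reduces to Def. 2.4.a of [1]. These two notions are due to Neustadt. We shall need to know that the derivative inherits the form (2.2).

**Theorem 2.1.** *Let $I$ be standard, let $g$ satisfy Defs. 2.1.b and 2.2 at $\underline x$, and put $G=g'(\underline x)$. For each $t$ there are random matrices $a_{ts}$ with $\sum_sE|a_{ts}|<\infty$ such that*
$$G_tw=E_t\sum_{s\ge1}a_{ts}w_s\qquad\text{whenever } w_0=0. \tag{2.3}$$

**Proof.** On the unit ball of $\{w_0=0\}$, $G_t$ is the uniform limit in $L^\infty$ of the maps $\varepsilon^{-1}E_t[\gamma_t(\varepsilon w)-\gamma_t(0)]$. It therefore shares two of their properties.

(i) If $w^n$ is bounded and $w^n_s\to w_s$ almost surely for each $s$, then $G_tw^n\to G_tw$ in $L^1$.

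(ii) If $w_s$ is the only nonzero component of $w$, and $S\in\mathcal F_{\min(s,t)}$, then $G_t(1_Sw)=1_SG_tw$.

Take $w$ as in (ii). If $s<t$, let the columns of $a_{ts}$ be the images of the constant basis vectors. By (ii), $G_tw=a_{ts}w_s$ for simple $w_s$, and hence for all $w_s$. If $s\ge t$, (i) and the Radon–Nikodym theorem give an integrable $\mathcal F_s$-measurable $a_{ts}$ with $EG_tw=E[a_{ts}w_s]$. Then (ii) gives $G_tw=E_t[a_{ts}w_s]$.

Fix a row index and, for finitely many $s\ge t$, let $w_s$ be a unit vector in the direction of that row of $a_{ts}$. This shows that the expected lengths of these rows have sum at most $\|G\|$. Finally, (2.3) follows on applying (i) to the truncations of $w$. Q.E.D.

## 3. STATEMENT OF THE MAIN THEOREMS AND COMMENTS

Let $f:X\to R$, $g:X\to Y$ and $A\subset X$. Let $A_Y=\{y\in Y\mid y_t\in C_t\ \forall t\}$, where the $C_t(\omega)$ are adapted closed convex sets. Let $\underline x$ be a local solution of the problem
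$$\text{Maximize } f(x),\ \text{ subject to } g(x)\in A_Y,\ x\in A. \tag{3.1}$$
Only the values of $f$ and $g$ near $\underline x$ matter. Put $T=\bigcup_{\lambda>0}\lambda(A_Y-g(\underline x))$.

**Theorem 3.1.** *Let $I$ be standard, and assume the following.*

*a. $f$ is differentiable at $\underline x$. The mapping $g$ is of conditional type near $\underline x$, and is differentiable at $\underline x$ uniformly in the later stages, with derivative $G$.*

*b. $K$ is in the local approximation of $A$ at $\underline x$.*

*c. For some finite-dimensional subspace $L\subset Y$,*
$$G\{k\in K\mid k_0=0\}-T+L=Y .$$

*Then there are $\mu\ge0$ and $y^*\in Y^*$, not both zero, with*
$$\mu f'(\underline x)\,\delta x+\langle y^*,G\,\delta x\rangle\le0\qquad\forall\,\delta x\in K, \tag{3.2}$$
$$\langle y^*,y-g(\underline x)\rangle\ge0\qquad\forall\,y\in A_Y. \tag{3.3}$$
*If moreover $G(K)-T$ is dense in $Y$, we may take $\mu=1$, and*
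$$K\cap G^{-1}(T)\subset LC\big(A\cap g^{-1}(A_Y),\underline x\big). \tag{3.4}$$

**Theorem 3.2.** *Suppose that $I$ is not standard. Then on some probability space there is a problem (3.1) which satisfies a, b and c, but for which (3.2) forces $\mu=0$ and $y^*=0$. One can take $A=K=X$, $A_Y=\{0\}$, $f$ linear, and $g$ Fréchet differentiable at $\underline x$ with $G$ onto.*

**Comments.** When $I=\{0\}$, $X$ is an arbitrary Banach space, $Y=R^{m_0}$, and c holds with $L=Y$. We recover alternative I of [1, Theorem 3.1], with $K_1=K$ and without closedness assumptions. If the approximating cone varies with the direction, as [1] permits, (3.4) applied to each such cone gives the inclusion (4.2) of [1], on which that proof rests. When $A_Y$ is a cone, (3.3) says that $y^*\ge0$ on $A_Y$ and $\langle y^*,g(\underline x)\rangle=0$.

Hypothesis c is a condition of finite codimension, of the kind used in [9]. If $X_0$ is finite-dimensional, it follows from the regularity condition $G(K)-T=Y$ of [1, 6, 7]. In our setting, then, neither continuous differentiability nor a cone lying locally in $A$ is required. The theorem does not treat constraints of other forms, so it does not contain alternative II of [1] for a general $Y$.

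The usual fixed point theorems do not apply to the remainder of $g$. Take $\Omega=[0,1]$, with $\mathcal F_1$ the Borel field, and the remainder $r(x_1(\omega))$, where $r(a)=a^2\sin a^{-2}$. Let $x_1^n$ equal $a$ or $a'$ according to the $n$-th binary digit of $\omega$. These functions are at mutual distance $|a-a'|$, and their images are at mutual distance $|r(a)-r(a')|$. Such sequences show that the remainder is not Lipschitzian, compact, condensing, or weak\* continuous on any neighborhood of $0$.

## 4. PROOF OF THE MAIN THEOREMS

### A. Proof of Theorem 3.1

Put $Q=G(K)-T$. This is a convex cone.

**Case 1. $Q$ is not dense.** Some $y^*\ne0$ is nonpositive on $Q$. It satisfies (3.2) and (3.3) with $\mu=0$.

**Case 2. $Q$ is dense.**

**1.** For a polytope $\Sigma$ with $0\in\Sigma\subset K_0$, put
$$Z(\Sigma)=\{k\in X\mid k_0\in\Sigma,\ |k_t|\le1\ (t\ge1)\},$$
$$S(\Sigma)=\{Gk-c\mid k\in K\cap Z(\Sigma),\ c\in B_Y\cap(A_Y-g(\underline x))\}.$$
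We claim that, for some $\Sigma$ and some $b>0$,
$$bB_Y\subset S(\Sigma). \tag{4.1}$$

Let $B_L$ be the unit ball of $L$. By c, the convex set $S(\{0\})+B_L$ is absorbing. By Baire's theorem its closure contains a ball $aB_Y$. Enclose $B_L$ in a polytope, and approximate each vertex within $a/4$ by a point $Gk^i-c^i$, with $k^i\in K$ and $c^i\in T$. Let $\Sigma$ be the convex hull of $0$ and the $k_0^i$. For large $n$ we have $B_L\subset nS(\Sigma)+\frac a4B_Y$, and hence
$$aB_Y\subset(n+1)S(\Sigma)+\tfrac a2B_Y .$$
By iteration, each point of $aB_Y$ has the form $(n+1)\sum_{j\ge0}2^{-j}y^j$ with $y^j\in S(\Sigma)$. Since $S(\Sigma)$ is a continuous linear image of a closed bounded convex subset of $X\times Y$, this sum lies in $2(n+1)S(\Sigma)$. This proves (4.1). Write $Z=Z(\Sigma)$.

**2.** We prove (3.4). Let $z\in K$ and $Gz\in T$. After scaling, $g(\underline x)+Gz\in A_Y$. Fix $\sigma\in(0,1]$. By Def. 2.1.b and the compactness of $\Sigma$, there is $\delta\in(0,\sigma]$ such that
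$$\Big\|\frac{g(\underline x+\varepsilon(z+\sigma k+w))-g(\underline x)}{\varepsilon}-G(z+\sigma k)\Big\|\le\sigma b \tag{4.2}$$
for $k\in Z$, $\|w\|\le\delta$ and $0<\varepsilon\le\delta$.

Apply Def. 2.4 with the polytope $z_0+\sigma\Sigma$, with $M=\|z\|+1$, and with this $\delta$. Take $\varepsilon\le\min(\delta,\frac12)$ so small that $\eta$ exists and $\varepsilon(\|z\|+\sup_Z\|k\|+1)\le\rho$. For $k\in Z$ put
$$x(k)=\underline x+\varepsilon\big(z+\sigma k+\eta(z+\sigma k)\big),\qquad e(k)=\frac{g(x(k))-g(\underline x)}{\varepsilon}-G(z+\sigma k).$$
By (4.1) and (4.2), for each $(k,c)\in Z\times B_Y$ there is $(k',c')\in Z\times B_Y$ with
$$\sigma(Gk'-c')+e(k)=0,\qquad k'\in K,\qquad g(\underline x)+c'\in A_Y. \tag{4.3}$$

This system has the form required by Theorem A-1. Indeed, $Z\times B_Y$ is the set of all adapted processes with values in a product of finite-dimensional compact convex sets. By (2.2) and Theorem 2.1, the $t$-th component of the first expression in (4.3) is $E_t$ of an integrand which is affine in $(k',c')$. The terms in $k_0$ and $k_0'$ cause no difficulty, since $\Sigma$ spans a finite-dimensional space. We write the equation as two inequalities, and the two inclusions as
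$$\operatorname{dist}(k_t',K_t)\le0\quad(t\ge1),\qquad \operatorname{dist}(g_t(\underline x)+c_t',C_t)\le0\quad(t\ge0).$$
These distances are bounded, convex in $(k',c')$, and unchanged by $E_t$.

Hence (4.3) has a solution with $(k',c')=(k,c)$. Since $k\in K$, we have $x(k)\in A$. Since $\varepsilon(1+\sigma)\le1$, convexity gives
$$g(x(k))=g(\underline x)+\varepsilon Gz+\varepsilon\sigma c\in A_Y .$$
Finally, $\varepsilon\le\sigma$ and $\|(x(k)-\underline x)/\varepsilon-z\|\le\sigma(\sup_Z\|k\|+1)$. Letting $\sigma\to0$ proves (3.4).

**3.** By (3.4) and Def. 2.1.a, $f'(\underline x)z\le0$ for $z\in K\cap G^{-1}(T)$. Define
$$p(y)=\inf\{-f'(\underline x)z\mid z\in K,\ Gz-y\in T\}.$$
By (4.1), $p(y)\le\text{const}\cdot\|y\|$. If $z$ and $z'$ are admissible for $y$ and $-y$, then $f'(\underline x)(z+z')\le0$. Thus $p$ is finite, and it is sublinear. The Hahn–Banach theorem gives a linear functional $y^*\le p$, which is necessarily continuous. For $z\in K$ and $c\in T$,
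$$\langle y^*,Gz-c\rangle\le p(Gz-c)\le-f'(\underline x)z .$$
Taking $c=0$, and then $z=0$, gives (3.2) and (3.3) with $\mu=1$. Q.E.D.

### B. Proof of Theorem 3.2

The construction starts from Tsirelson's equation in discrete time [13]. For a related failure of existence when information is not nested, see Simon [14].

Let $\beta_1,\beta_2,\dots$ be independent and uniform on $\{0,1\}$. Put $\xi_j=(-1)^{\beta_j}$ and $\mathcal D_k=\sigma(\beta_j,\ j\ge k)$. For real $s\ge3$ put
$$\zeta_k(s)=\exp\Big(i\pi\sum_{j\ge k}\min\{1,(s-j)^+\}\,\beta_j\Big).$$
This function is $\mathcal D_k$-measurable and continuous in $s$. Moreover,
$$\zeta_k=\xi_k\zeta_{k+1}\quad(k\le s-1),\qquad E[\zeta_1|\beta_1,\dots,\beta_k]=0\quad(k\le s-2). \tag{4.4}$$

Since $I$ is not standard, $I\setminus\{0\}$ contains one of the three configurations below. At the times of the configuration we prescribe σ-fields, and unknowns with values in the closed unit disc of $\mathbb C=R^2$. Any other $\mathcal F_t$ is generated by the prescribed σ-fields at times preceding $t$. In each case we define an integrand $\varphi$, with $0\le\varphi\le3$, and a curve $\hat\theta(s)$ of adapted processes.

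**Case 1. A sequence $t_1>t_2>\cdots$.** Put $\mathcal F_{t_k}=\mathcal D_k$, with unknown $\theta_k$ at $t_k$. Let $\hat\theta_k=\zeta_k$ and
$$\varphi=\sum_{k\ge1}2^{-k}\big(|\theta_k-\xi_k\theta_{k+1}|+1-|\theta_k|\big).$$

**Case 2. Incomparable elements $t',t''$.** Let $J$ be independent of the $\beta_j$, with $P(J=k)=2^{-k}$ for $k\ge1$. Let $J'$ be the odd member and $J''$ the even member of $\{J,J+1\}$. Put $\mathcal F_{t'}=\sigma(J',\beta_{J'},\beta_{J'+1},\dots)$, and define $\mathcal F_{t''}$ likewise. The two unknowns then have the form $\theta_{J'}$ and $\theta_{J''}$, where each $\theta_k$ is $\mathcal D_k$-measurable. Let $\hat\theta=(\zeta_{J'},\zeta_{J''})$ and
$$\varphi=|\theta_J-\xi_J\theta_{J+1}|+1-|\theta_J| .$$
Then $E\varphi$ is the same as in Case 1.

**Case 3. A sequence $t_1<t_2<\dots<t_\infty$.** Put $\mathcal F_{t_k}=\sigma(\beta_1,\dots,\beta_k)$ and $\mathcal F_{t_\infty}=\mathcal D_1$. The unknown at $t_\infty$ is $\theta$. The unknown $p_k$ at $t_k$ is subject to the equation $p_k=E_{t_k}\theta$. Let $\hat\theta=\zeta_1$ and
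$$\varphi=1-|\theta|+\sum_{k\ge1}2^{-k}|p_k| .$$

In all three cases,
$$E\varphi>0\ \text{ for every adapted }\theta,\qquad E\varphi\le2^{3-s}\ \text{ for }\theta=\hat\theta(s). \tag{4.5}$$
The second statement follows from (4.4). For the first, suppose that $E\varphi=0$. In Cases 1 and 2, $\theta_1=\xi_1\cdots\xi_{k+1}\theta_{k+2}$, so $E[\theta_1|\beta_1,\dots,\beta_k]=0$ for all $k$. Martingale convergence gives $\theta_1=0$, whereas $|\theta_1|=1$. In Case 3 all $p_k$ vanish, and the same contradiction arises for $\theta$.

Now add an unknown $\tau\in[0,1]$ at time $0$, and the equations
$$\tau=\tfrac13E\varphi,\qquad\theta=(1-\tau)\theta+\tau\,\hat\theta(3-\log_2\tau),$$
where the last term is $0$ for $\tau=0$. There is no solution. By (4.5), $\tau=0$ is impossible, while $\tau>0$ gives $\theta=\hat\theta(3-\log_2\tau)$ and hence $\tau\le\tau/3$.

Writing $v$ for all the unknowns, the system reads $v_t=E_tr_t(v)$, where each $r_t$ is an integrand with values in $[0,1]$ or in the disc. Extend $r_t$ to all $v$ by first projecting each coordinate onto its interval or disc. This creates no solutions. Let $X_0=R^2$, with coordinates $(a,v_0)$, let $n_t=m_t=0$ at the unused times, and put
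$$f(a,v)=a,\qquad g_t(a,v)=v_t-a^2E_t\,r_t(v/a^2),\qquad g(0,v)=v .$$
Then $g$ is of conditional type and $\|g(a,v)-v\|\le a^2$, so $G(a,v)=v$. The only zero of $g$ is the origin, which therefore solves (3.1). Condition (3.2) says that $\mu a+\langle y^*,v\rangle\le0$ for all $(a,v)$, so $\mu=0$ and $y^*=0$. Q.E.D.

## 5. APPLICATION OF THEOREM 3.1

In this section the state $z_t$ and the control $u_t$ are bounded adapted processes with finite-dimensional values. The data are random functions, continuous in state and control. We assume that along the optimal process they are bounded and have bounded derivatives, with remainders $o(|\delta z|+|\delta u|)$, all uniformly in $t$ and $\omega$. No derivatives are assumed elsewhere. Multipliers are written as row vectors.

### A. Finite Horizon with Mixed Constraints

With $z_0$ given, we maximize $E\phi(z_N)$ subject to
$$z_{t+1}=z_t+h_t(z_t,u_t),\qquad b_t(z_t,u_t)=0\qquad(0\le t<N), \tag{5.1}$$
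and $Eq(z_N)=0$. Here $h_t$ is $\mathcal F_{t+1}$-measurable, $b_t$ is $\mathcal F_t$-measurable, and $\phi,q$ are $\mathcal F_N$-measurable. Suppose that, along the optimal process, $\partial_ub_t$ has a bounded $\mathcal F_t$-measurable right inverse $R_t$.

Then there are $\mu\ge0$ and $\ell$, not both zero, and bounded adapted $p_t,\lambda_t$, such that
$$p_N=\mu\,\partial_z\phi+\ell\,\partial_zq,\qquad p_t=E_t[p_{t+1}(1+\partial_zh_t)]+\lambda_t\partial_zb_t, \tag{5.2}$$
$$E_t[p_{t+1}\partial_uh_t]+\lambda_t\partial_ub_t=0. \tag{5.3}$$

To prove this, note that the linearization of (5.1) is onto, by forward recursion. Hence c holds, with $L$ the space in which $Eq$ takes its values. Let $\ell$ be the component of $y^*$ on $L$. Surjectivity and (3.2) show that $(\mu,\ell)\ne0$.

Define $p_t$ and $\lambda_t=-E_t[p_{t+1}\partial_uh_t]R_t$ backwards from (5.2). Let $s_t$ be the left side of (5.3), so that $s_tR_t=0$. For any bounded adapted $a_t$, the feedback
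$$\delta u_t=a_t-R_t(\partial_ub_t\,a_t+\partial_zb_t\,\delta z_t),\qquad\delta z_0=0,$$
defines a solution of the linearized equations (5.1). By (3.2) and summation by parts,
$$0=E[p_N\delta z_N]=\sum_tE[s_t\delta u_t]=\sum_tE[s_ta_t].$$
Thus $s_t=0$.

### B. Infinite Horizon with Forward-Looking Constraints

Let $0<\alpha<1$. We maximize $\sum_{t\ge0}\alpha^tE\phi_t(z_t,u_t)$ subject to
$$z_t=E_t\,h_t(z_{t+1},u_t),\qquad t\ge0,$$
where $\phi_t$ is $\mathcal F_t$-measurable and $h_t$ is $\mathcal F_{t+1}$-measurable. Suppose that $|\partial_zh_t|\le\kappa<1$ along the optimal process.

By a Neumann series, the linearized equation has a bounded adapted solution $\delta z$ for every bounded adapted $\delta u$ and right side. Hence Theorem 3.1 applies with $\mu=1$. Put
$$p_0=\partial_z\phi_0,\qquad p_{t+1}=p_t\partial_zh_t+\alpha^{t+1}\partial_z\phi_{t+1}.$$
Then $\sum_t\|p_t\|_\infty<\infty$. On the kernel of $G$, summation by parts gives $\sum_t\alpha^tE[\partial_z\phi_t\,\delta z_t]=\sum_tE[p_t\,\partial_uh_t\,\delta u_t]$. Therefore (3.2) yields
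$$\alpha^t\partial_u\phi_t+p_t\,E_t\partial_uh_t=0,\qquad t\ge0 .$$

## APPENDIX

Let $I$ be standard. By adding trivial stages we may assume that $I=\{0,1,\dots\}$. Let the $U_t$ be nonempty compact convex subsets of Euclidean spaces, let $U=\prod_tU_t$, and let $\mathcal U$ be the set of adapted processes with values in $U$.

**Theorem A-1.** *For each $t$ let $\Gamma_t(u,w)$ be an integrand on $U\times U$ whose finitely many components are convex in $w$. Suppose that for every $u\in\mathcal U$ there is $w\in\mathcal U$ with $E_t\Gamma_t(u,w)\le0$ for all $t$. Then some $u\in\mathcal U$ satisfies $E_t\Gamma_t(u,u)\le0$ for all $t$.*

In particular, every system $u_t=E_tr_t(u)$, in which $r_t$ is an integrand with values in $U_t$, has an adapted solution on the given probability space.

The nearest results known to us are the Brouwer theorem for a single σ-field [15], and the equilibrium theorems for games with atomless chance moves [16] or nested information [17]. The finite approximation in Lemma A.1 is akin to the one in [17]. Lemma A.2 belongs to the theory of conditional atoms [18, 19]. The use of extreme points in Lemma A.3 follows Lindenstrauss [20]; the additional device is to move decisions on conditional atoms back to earlier stages.

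We use two known facts.

**Fact A.1** [21]. Let a set-valued map send a nonempty compact convex subset of a Hausdorff locally convex space into itself. If it has closed graph and nonempty convex values, it has a fixed point.

**Fact A.2** [22]. Let $V$ be compact and metrizable. Regard the probability measures on $\Omega\times V$ with marginal $P$ as functionals on the space $L^1(\Omega;C(V))$ of real integrands. They form a weak\* compact convex set.

**Lemma A.1.** *Under the hypotheses of Theorem A-1, there are $u^n\in\mathcal U$ such that $\|(E_t\Gamma_t(u^n,u^n))^+\|_1\to0$ for every $t$.*

**Proof. 1.** Fix $N$ and $\varepsilon>0$. Let $\Gamma$ run through the components of $\Gamma_0,\dots,\Gamma_N$, and let $t$ denote the corresponding time. Each $\Gamma$ lies in $L^1(\Omega;C(U\times U))$. Conditioning on a sufficiently fine finite σ-field $\mathcal A$ gives $\mathcal A$-measurable integrands $\hat\Gamma$, convex in $w$, with $E\max|\Gamma-\hat\Gamma|\le\varepsilon$. By uniform continuity there are $n\ge N$ and $\Lambda$ such that
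$$|\hat\Gamma(u,w)-\hat\Gamma(u,w')|\le\varepsilon+\Lambda\sum_{j\le n}|w_j-w_j'|. \tag{A.1}$$
Choose $\delta>0$ with $2\delta\max|\hat\Gamma|\le\varepsilon$ and $2\delta\Lambda\sum_{j\le n}\max_{U_j}|\cdot|\le\varepsilon$.

**2.** Put $\mathcal A_{n+1}=\mathcal A$. For $j=n,\dots,0$ in turn, choose a finite σ-field $\mathcal A_j\subset\mathcal F_j$ with
$$\sum_S\|P(S|\mathcal F_j)-P(S|\mathcal A_j)\|_1\le\delta,$$
where $S$ runs through the atoms of $\mathcal A_{j+1}\vee\dots\vee\mathcal A_{n+1}$. Put $\mathcal H_j=\mathcal A_0\vee\dots\vee\mathcal A_{\min(j,n)}$ and $\mathcal H=\mathcal H_n\vee\mathcal A$.

Let $j\le n$. An $\mathcal H$-measurable vector $\xi$ with $|\xi|\le1$ can be written $\sum_S\xi_S1_S$, where $\xi_S$ is $\mathcal H_j$-measurable and $|\xi_S|\le1$. Thus $E_j\xi$ is within $\delta$, in $L^1$, of the $\mathcal H_j$-measurable function $\sum_S\xi_SP(S|\mathcal A_j)$. It follows that
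$$\|E_j\xi-E[\xi|\mathcal H_j]\|_1\le2\delta. \tag{A.2}$$
If $w_j$ is bounded and $\mathcal F_j$-measurable, then
$$E\big[\xi\cdot(E[w_j|\mathcal H]-E[w_j|\mathcal H_j])\big]=E\big[w_j\cdot(E_j\xi-E[\xi|\mathcal H_j])\big].$$
Taking the supremum over $\xi$ gives
$$\|E[w_j|\mathcal H]-E[w_j|\mathcal H_j]\|_1\le2\delta\|w_j\|_\infty. \tag{A.3}$$

**3.** The $(\mathcal H_j)$-adapted members of $\mathcal U$ form a compact convex subset $\hat{\mathcal U}$ of a product of Euclidean spaces. For $u\in\hat{\mathcal U}$ put
$$\Psi(u)=\big\{w\in\hat{\mathcal U}\ \big|\ \|(E[\hat\Gamma(u,w)|\mathcal H_t])^+\|_1\le3\varepsilon\ \text{ for each }\Gamma\big\}.$$
This map has closed graph and convex values.

To see that $\Psi(u)$ is nonempty, take the $w\in\mathcal U$ given by the hypothesis, and put $\tilde w_j=E[w_j|\mathcal H]$ and $\hat w_j=E[w_j|\mathcal H_j]$. Both $\hat\Gamma$ and $u$ are $\mathcal H$-measurable, and $E[\Gamma(u,w)|\mathcal H_t]\le0$. Jensen's inequality therefore gives
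$$E[\hat\Gamma(u,\tilde w)|\mathcal H_t]\le E[\hat\Gamma(u,w)|\mathcal H_t]\le E[(\hat\Gamma-\Gamma)(u,w)|\mathcal H_t].$$
The right side has $L^1$ norm at most $\varepsilon$. By (A.1) and (A.3), replacing $\tilde w$ by $\hat w$ changes the left side by at most $2\varepsilon$ in $L^1$. Hence $\hat w\in\Psi(u)$.

By Fact A.1, some $u$ belongs to $\Psi(u)$. Applying (A.2) to $\hat\Gamma(u,u)$, and then returning to $\Gamma$, we obtain $\|(E_t\Gamma(u,u))^+\|_1\le5\varepsilon$. Now let $N\to\infty$ and $\varepsilon\to0$. Q.E.D.

For $t\ge1$, call $D\in\mathcal F_t$ a *$t$-atom* if each $\mathcal F_t$-measurable subset of $D$ is, up to a null set, of the form $D\cap S$ with $S\in\mathcal F_{t-1}$. On a $t$-atom, every $\mathcal F_t$-measurable random vector agrees with an $\mathcal F_{t-1}$-measurable one.

**Lemma A.2.** *Let $D\in\mathcal F_t$ be non-null and contain no non-null $t$-atom. Let $h$ be an integrable random vector in $R^p$. Then there is a bounded $\mathcal F_t$-measurable function $\alpha$, vanishing off $D$ but not almost surely zero, with $E_{t-1}[\alpha h]=0$.*

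**Proof.** Write $[H]=\{E_{t-1}1_H>0\}$, so that $H\subset[H]$ up to a null set. Every non-null $\mathcal F_t$-measurable $H\subset D$ splits into sets $H',H''\in\mathcal F_t$ with $[H']\cap[H'']$ non-null. Otherwise each measurable $H'\subset H$ would equal $H\cap[H']$, and $H$ would be a $t$-atom.

Suppose that $H_1,\dots,H_l\subset D$ are disjoint and $S=\bigcap_i[H_i]$ is non-null. Replacing $H_l$ by the two parts of $H_l\cap S$ gives $l+1$ sets with the same property. Starting from $H_1=D$, continue until $l=p+1$.

Choose an $\mathcal F_{t-1}$-measurable unit vector $(a_i)$ in the kernel of the $p\times(p+1)$ matrix with columns $E_{t-1}[1_{H_i}h]$. Put $\alpha=\sum_ia_i1_{H_i}$. Then $E_{t-1}[\alpha h]=0$, and $E_{t-1}\alpha^2>0$ on $S$. Q.E.D.

**Lemma A.3.** *Let $\varphi_t$, $t\ge0$, be integrands on $U$. Suppose that $u^n\in\mathcal U$ and $\|(E_t\varphi_t(u^n))^+\|_1\to0$ for every $t$. Then some $u\in\mathcal U$ satisfies $E_t\varphi_t(u)\le0$ for every $t$.*

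**Proof. 1.** For $t\ge1$ choose a maximal disjoint family of non-null $t$-atoms. It is countable; list it as $D_{t,1},D_{t,2},\dots$, adding empty sets if necessary. Let $a$ run through the finite words in the positive integers, and let $|a|$ be the length of $a$. Put
$$V_t=\prod_aU_{t+|a|},\qquad V=\prod_tV_t .$$
The space $V$ is compact and metrizable. Its coordinates are denoted $v_{t,a}$, and we regard $\varphi_t$ as a function of $(v_{s,\emptyset})_{s\ge0}$.

Each $u\in\mathcal U$ extends to an adapted process with values in $V$. Put $v_{t,\emptyset}=u_t$ and, by induction on $|a|$, choose an $\mathcal F_t$-measurable $v_{t,ia}$ such that
$$v_{t+1,a}=v_{t,ia}\quad\text{on }D_{t+1,i}. \tag{A.4}$$
Thus $v_t$ records in advance the decisions to be taken along every chain of atoms.

**2.** Let $\mathcal G_t$ be the σ-field on $\Omega\times V$ generated by $\mathcal F_t$ and $v_0,\dots,v_t$. Let $\mathcal S$ be the set of probability measures $\nu$ on $\Omega\times V$, with marginal $P$, which satisfy the following for all $t$:

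(i) $E_\nu[\chi|\mathcal G_t]=E_t\chi$ for every bounded $\mathcal F$-measurable $\chi$;

(ii) $E_\nu[\varphi_t|\mathcal G_t]\le0$;

(iii) (A.4) holds $\nu$-almost surely, for all $i$ and $a$.

Let $\psi(\omega,v_0,\dots,v_t)$ run through the integrands with values in $[0,1]$ which are $\mathcal F_t$-measurable in $\omega$. They are $L^1(\nu)$-dense among the $\mathcal G_t$-measurable functions with values in $[0,1]$. Hence (i)–(iii) are equivalent to
$$\int\psi\,(\chi-E_t\chi)\,d\nu=0,\qquad\int\psi\varphi_t\,d\nu\le0,\qquad\int1_{D_{t+1,i}}|v_{t+1,a}-v_{t,ia}|\,d\nu=0 .$$
By Fact A.2, $\mathcal S$ is compact and convex.

Let $\nu^n$ be the law of $(\omega,v^n(\omega))$, where $v^n$ extends $u^n$. It satisfies (i) and (iii), and
$$\int\psi\varphi_t\,d\nu^n\le E\,(E_t\varphi_t(u^n))^+\to0 .$$
So every cluster point of $(\nu^n)$ lies in $\mathcal S$. By the Krein–Milman theorem, $\mathcal S$ has an extreme point $\nu$.

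**3.** We claim that each $v_t$ agrees $\nu$-almost surely with an $\mathcal F_t$-measurable function. Otherwise let $t$ be the first time at which this fails. Then $\mathcal G_j=\mathcal F_j$ modulo $\nu$ for $j<t$. For some real coordinate $y$ of $v_t$, the bounded function
$$\xi=y-E_\nu[y|\mathcal F_t]$$
is not zero. Hence the set $D=\{E_\nu[\xi^2|\mathcal F_t]>0\}$ is non-null.

Suppose that $t\ge1$. By (iii), on $D_{t,i}$ the function $y$ equals a coordinate of $v_{t-1}$, so $\xi=0$ there. By maximality, $D$ contains no non-null $t$-atom. Apply Lemma A.2 to the finite-dimensional vector $h=(E_\nu[\xi\varphi_j|\mathcal F_t])_{j<t}$. We obtain a bounded $\mathcal F_t$-measurable $\alpha$ with $E_\nu[\alpha^2\xi^2]>0$ and
$$E_\nu[\alpha\xi\varphi_j|\mathcal F_{t-1}]=0\qquad(j<t). \tag{A.5}$$
If $t=0$, take $\alpha=1$. In either case scale $\alpha$ so that $|\alpha\xi|\le1$, and put $\nu_\pm=(1\pm\alpha\xi)\nu$.

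We check that $\nu_\pm\in\mathcal S$. For bounded $\mathcal F$-measurable $\chi$, (i) gives
$$\int\chi\alpha\xi\,d\nu=\int(E_t\chi)\,\alpha\xi\,d\nu=0,$$
so $\nu_\pm$ have marginal $P$. They satisfy (iii) by absolute continuity. At times $j\ge t$, (i) and (ii) persist because the densities are nonnegative and $\mathcal G_j$-measurable. At times $j<t$ we have $\mathcal G_j=\mathcal F_j$ modulo $\nu_\pm$. There (i) follows from the marginal condition, and (ii) follows from (A.5).

Thus $\nu$ is the midpoint of two distinct members of $\mathcal S$. This contradiction proves the claim. The coordinates $v_{t,\emptyset}$ therefore define a process $u\in\mathcal U$, and (ii) reads $E_t\varphi_t(u)\le0$. Q.E.D.

**Proof of Theorem A-1.** Apply Lemma A.3, with $\varphi_t(u)=\Gamma_t(u,u)$, to the sequence furnished by Lemma A.1. Q.E.D.
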